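# Beyond Comparisons in the $k$-Secretary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who may corrupt only $k$ items of a randomly ordered stream faces the $k$-secretary problem. Mladenovic et al. (2022) proposed the single-threshold algorithm Virtual+ for this task. We give a single-threshold algorithm with competitive ratio $1-(1+o(1))/\sqrt{2\pi k}$. We also show that the best comparison-based algorithm, with any number of thresholds, has ratio $1-(j_0+o(1))/\sqrt{2\pi k}$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. Our algorithm therefore reduces the best previous loss by an asymptotic factor of at least $j_0$. Finally, we improve the best known ratio for every fixed $k\ge2$. For $k=2$ we obtain $0.51$, against $0.427$ for Virtual+ and a previous record of $0.492$.

## 1 Introduction

In the online threat model of Mladenovic et al. (2022), data points arrive one at a time, each with a value that measures the damage done by attacking it. The attacker may choose $k$ points and cannot revisit a decision. When the values are observed and the order is random, this is the $k$-secretary problem. Their main theorem bounds the competitive ratio of Virtual+ from below by $0.427$, $0.457$ and $0.4769$ for $k=2,3,4$, and by about $0.617$ for $k=600$.

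Virtual+ is *ordinal*: it compares values and makes no other use of them. The optimal ordinal algorithm, due to Chan, Chen and Jiang (2015), uses $k^2$ thresholds. To our knowledge its ratio is the best known for every $k\ge3$. For $k=2$ the same authors used numerical values to raise it from $0.4886$ to $0.492$. Two questions remain.

1. **The cost of comparisons.** How much does the best ordinal algorithm lose as $k$ grows?
2. **The use of values.** How much of that loss can be recovered by reading the values?

**Main Contributions.** We answer the first question to leading order and show that more than half of the loss can be recovered.

- We introduce Poisson-Price, an algorithm with one time threshold and three parameters in all. Its loss is at most $(0.399+o(1))/\sqrt k$ (Theorem 1).
- We prove that the optimal ordinal loss is $(0.959\ldots+o(1))/\sqrt k$ (Theorem 2).
- We beat the optimal ordinal algorithm for every $k\ge2$, and reach $0.51$ for $k=2$ (Theorem 3).
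- We show that every algorithm loses at least $(0.172-o(1))/\sqrt k$ (Theorem 4).

## 2 Background and Preliminaries

**$k$-Secretary Problem.** Items with unknown values $v_1\ge\dots\ge v_n\ge0$ arrive in uniformly random order. An algorithm knows $n$ and irrevocably accepts at most $k$ items, of total value $\mathrm{ALG}$. It is $c$-competitive if $\mathbb E[\mathrm{ALG}]\ge c\,\mathrm{OPT}$ for all $n$ and all values, where $\mathrm{OPT}=v_1+\dots+v_k$. Its *loss* is $1-c$.

Ties are broken by random priorities. The *relative rank* of an item is its rank among the items seen so far, and an ordinal algorithm sees only relative ranks. Let $C_k$ be the supremum of achievable ratios, and $R_k$ the supremum over ordinal algorithms. Padding with zeros shows that these agree with the optimal ratios as $n\to\infty$.

**Continuous Time.** By sorting $n$ uniform random numbers, an algorithm can assume that the items have independent uniform arrival times in $[0,1]$. It can also add dummy items $n+1,n+2,\dots$ of value zero. We use two standard facts about this model (Gianini and Samuels, 1976; Buchbinder et al., 2014; Chan et al., 2015).

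**Fact 1.** The arrivals of relative rank $m=1,2,\dots$ form independent Poisson processes of intensity $dt/t$. Their history before time $t$ is independent of the set of items that arrived before $t$. The law of this history, and the independence, are unchanged by conditioning on a given item arriving at $t$.

An item of relative rank $m$ at time $t$ is among the top $k$ with probability $q_m(t)=\mathbb P(\mathrm{Bin}(k,t)\ge m)$. Let $V_b(t)$ be the largest expected number of top-$k$ items that an ordinal algorithm with budget $b$ can collect after time $t$. Put $\Delta_b=V_b-V_{b-1}$.

**Fact 2.** We have $kR_k=V_k(0+)$, where $V_0\equiv0$, $V_b(1)=0$ and
$$-V_b'(t)=G(t,\Delta_b(t)),\qquad G(t,p)=\frac1t\sum_{m=1}^k(q_m(t)-p)^+ .\tag{1}$$
It is optimal to accept exactly when $q_m(t)>\Delta_b(t)$.

Equation (1) is the Bellman equation of the process in Fact 1. Backward induction for $n$ items is an Euler scheme for it on each interval $[t,1]$, and earlier arrivals contribute at most $kt$.

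Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

## 3 Poisson-Price for the $k$-Secretary Problem

Like Virtual+, our algorithm has a sampling phase and a selection phase. The sample serves only to fix the scale of a price, so it can be very short. The price is this scale times the probability that a Poisson stream of demand would use up the remaining budget. Write $Q(\lambda,b)=\mathbb P(\mathrm{Poi}(\lambda)\ge b)$.

> **Algorithm 1: Poisson-Price**
>
> **Inputs:** a threshold $\alpha\in(0,1)$, an integer $r\ge2$, a margin $\delta\in(0,1)$.
>
> **Sampling phase:** Reject all items up to time $\alpha$. Let $a$ be the $r$-th largest value seen, and set $A=a/(1-\delta)$.
>
> **Selection phase:** When a value $v$ arrives at time $t$ and the remaining budget is $b\ge1$, set $\lambda=k(1-t)/(1-\alpha)$. Accept if and only if $v>A\,Q(\lambda,b)$.

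**Competitive Ratio of Poisson-Price.** Let $\gamma_k=e^{-k}k^k/k!$, so that $\gamma_k\le1/\sqrt{2\pi k}$.

**Theorem 1.** *Let $h=\lfloor(1-\delta)k\rfloor$. For every $k$ and $n$, the competitive ratio of Poisson-Price is at least*
$$1-\frac{\alpha k}{(1-\delta)(r-1)}\,\gamma_k-\alpha-\mathbb P(\mathrm{Bin}(h,\alpha)<r)-\frac{4(1+\ln(1/\delta))}{\delta^2k}.\tag{2}$$
*For large $k$, the choice $\delta=(\ln k)^{1/3}k^{-1/6}$, $r=\lceil2\delta^{-2}\ln k\rceil$, $\alpha=r/((1-\delta)h)$ gives*
$$C_k\ \ge\ 1-\frac1{\sqrt{2\pi k}}-O\!\left(\frac{(\ln k)^{1/3}}{k^{2/3}}\right).$$

**Connection to Prior Work.** The proof, in §A, splits the collected value into revenue and utility, as is usual for posted prices (Feldman et al., 2015). For $k=1$ the price curve is the one that Ehsani et al. (2018) use with known distributions. The constant $1-\gamma_k$ also appears in that setting (Yan, 2011; Arnosti and Ma, 2023). Prices that react to consumption through online learning, scaled by an estimate of the optimum, appear in Agrawal and Devanur (2015) and Gupta and Molinaro (2016). Our price is a Poisson analogue of the two-expert rule of Cover (1965). Theorem 1 shows that a loss of $(1+o(1))\gamma_k$ is possible with no prior information about the values.

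## 4 The Optimal Ordinal Ratio

Kleinberg (2005) proved $R_k\ge1-5/\sqrt k$ and showed that the order $1/\sqrt k$ is optimal. To compare Theorem 1 with the optimal ordinal algorithm, we need the true constant.

**Theorem 2.** *Let $j_0$ be the first positive zero of the Bessel function $J_0$. Then*
$$\lim_{k\to\infty}\sqrt k\,(1-R_k)=\frac{j_0}{\sqrt{2\pi}}=0.959\ldots$$

The proof is in §B. For all sufficiently large $k$, Poisson-Price therefore beats every ordinal algorithm. This includes Virtual+, Single-Ref (Albers and Ladewig, 2021), Kleinberg's algorithm and the $k^2$-threshold algorithm.

## 5 Fixed Budgets and an Upper Bound

The lower-order terms in (2) are negligible only for very large $k$. For fixed $k$ we instead modify the optimal ordinal algorithm, and so give up the single threshold.

> **Algorithm 2: two selections**
>
> **With budget 2:** accept relative rank 1 after time $0.225$, and relative rank 2 after time $1/2$.
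>
> **With budget 1:** accept relative rank 1 after time $0.35$. Accept relative rank 2 after time $2/3$ if its value is at least $0.23$ times the largest value seen.

**Theorem 3.** *(a) Algorithm 2 is $0.51$-competitive for $k=2$. (b) For every $k\ge2$, we have $C_k>R_k$.*

The four times approximate the optimal ordinal thresholds of Chan et al. (2015). The idea of improving on those thresholds by consulting values is also theirs, as is the case $k=2$ of (b). The proof is in §C.

**Theorem 4.** *$\liminf_{k\to\infty}\sqrt k\,(1-C_k)\ge0.172$.*

The proof, in §D, uses instances with values $0,\frac12,1$. Such instances also underlie the $\Omega(\sqrt k)$ regret bound of Mahdian et al. (2026).

**Open Questions.** We do not determine the optimal constant for unrestricted algorithms, which we place between $0.172$ and $0.399$. The gain that we prove in Theorem 3(b) is very small, and substantial gains for $k=3,4$ remain open.

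## 6 Conclusion

Numerical values improve online selection for every budget $k\ge2$. For large budgets, a short sample and one explicit price reduce the loss of the best comparison-based algorithm by a factor of more than $2.4$. These guarantees apply directly to online attacks in which the attacker observes the true values.

## A Proof of Competitive Ratio for Poisson-Price

Condition on the set of sampled items, which fixes $A$. Call $\lambda$ the *clock*. It runs from $k$ down to $0$, and the remaining items have independent uniform clocks in $[0,k]$. Items of value zero are never accepted. Let $b(\lambda)$ be the budget at clock $\lambda$, and let
$$\eta=\frac1k\int_0^k\mathbb P(b(\lambda)=0)\,d\lambda .$$
The quantity $\eta$ and Lemmas 1 and 2 below are conditional on the sample.

**Proof of Theorem 1.** Let $W$ be the total value of the unsampled top-$k$ items, so that $\mathbb EW=(1-\alpha)\mathrm{OPT}$. Let $N$ be the index of the $r$-th best sampled item. Then $\mathbb P(N>h)=\mathbb P(\mathrm{Bin}(h,\alpha)<r)$, and
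$$\mathbb E\frac1N\le\sum_{j\ge r}\frac1{j-1}\binom{j-1}{r-1}\alpha^r(1-\alpha)^{j-r}=\frac{\alpha}{r-1}.$$

Suppose $N\le h$. Then $a=v_N\le\mathrm{OPT}/N$, and fewer than $h$ items have value above $a=(1-\delta)A$. Lemmas 1 and 2 give
$$\mathbb E[\mathrm{ALG}\mid\text{sample}]\ge W-\frac{4(1+\ln(1/\delta))}{\delta^2k}\,\mathrm{OPT}-\frac{k\gamma_k}{(1-\delta)N}\,\mathrm{OPT}.$$
When $N>h$, use $\mathrm{ALG}\ge0\ge W-\mathrm{OPT}$. Taking expectations proves (2).

For the stated parameters, Chernoff's bound gives $\mathbb P(\mathrm{Bin}(h,\alpha)<r)\le e^{-\delta^2r/2}\le1/k$. The coefficient of $\gamma_k$ in (2) is $1+O(\delta)$. Each of $\delta\gamma_k$, $\alpha$ and the last term of (2) is $O((\ln k)^{1/3}k^{-2/3})$. ∎

**Lemma 1.** *If $T$ is a set of at most $k$ unsampled items, then*
$$\mathbb E[\mathrm{ALG}]\ge(1-\eta)\sum_{i\in T}v_i-Ak\gamma_k .$$

*Proof.* Write each accepted value as its price plus a nonnegative utility. Put $\bar Q=\frac1k\mathbb E\int_0^kQ(\lambda,b(\lambda))\,d\lambda$, where $Q(\lambda,0)=1$.

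*Revenue.* The function $M(\lambda,b)=\mathbb E\min(\mathrm{Poi}(\lambda),b)$ satisfies
$$M(\lambda,b)-M(\lambda,b-1)=Q(\lambda,b)\quad(b\ge1),\qquad\partial_\lambda M(\lambda,b)=1-Q(\lambda,b)\quad(b\ge0).$$
In every run, $M(\lambda,b(\lambda))$ falls from $M(k,k)=k(1-\gamma_k)$ to $0$. Adding its jumps and its continuous decrease gives
$$\sum_{\text{acceptances}}Q+\int_0^k\big(1-Q(\lambda,b(\lambda))\big)\,d\lambda=k(1-\gamma_k).$$
The expected sum of the prices paid is therefore $Ak(\bar Q-\gamma_k)$.

*Utility.* If item $i$ arrives in state $(\lambda,b)$, its utility is
$$u_i(\lambda,b)=(v_i-AQ(\lambda,b))^+\,\mathbf 1\{b\ge1\}.$$
This is nondecreasing in $b$ and at least $v_i\mathbf 1\{b\ge1\}-AQ(\lambda,b)$.

Let $b^{-i}$ be the budget in the run with item $i$ deleted. Then $b^{-i}\ge b$ at all times. Indeed, equal budgets lead to equal decisions on every other item, and one arrival shrinks a positive gap by at most one. The two runs agree until $i$ arrives, and $b^{-i}$ is independent of the clock of $i$. Hence the expected utility of $i$ is
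$$\frac1k\int_0^k\mathbb E\,u_i(\lambda,b^{-i}(\lambda))\,d\lambda\ \ge\ \frac1k\int_0^k\mathbb E\,u_i(\lambda,b(\lambda))\,d\lambda\ \ge\ (1-\eta)v_i-A\bar Q .$$
Sum over $T$ and add the revenue. ∎

**Lemma 2.** *Let $L=\ln(1/\delta)$. If at most $(1-\delta)k$ items have value above $(1-\delta)A$, then $k\eta\le4(1+L)/\delta^2$.*

*Proof.* Call these items *high* and the others *low*. Let $H(\lambda)$ count the unsampled high items with clock at most $\lambda$. Let $\Lambda$ be the clock at which the budget runs out, with $\Lambda=0$ if it never does. Then $\mathbb E\Lambda=k\eta$.

If a low item is accepted in state $(\lambda,b)$, then $Q(\lambda,b)<1-\delta$, that is, $\mathbb P(\mathrm{Poi}(\lambda)\le b-1)>\delta$. The bound $\mathbb P(\mathrm{Poi}(\lambda)\le\lambda-y)\le e^{-y^2/(2\lambda)}$ then gives $b-1\ge\lambda-\sqrt{2L\lambda}$.

There are fewer than $k$ high items, so if the budget runs out there is a last low acceptance, at some clock $\lambda\ge\Lambda$. All the budget left after it goes to high items, so $H(\lambda)\ge\lambda-\sqrt{2L\lambda}$. Thus, for $0<x\le k$,
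$$\Lambda\ge x\quad\Longrightarrow\quad\sup_{x\le\lambda\le k}\frac{H(\lambda)}\lambda\ge c:=1-\sqrt{2L/x}.$$

As $\lambda$ decreases, $H(\lambda)/\lambda$ is a martingale. Also $H(x)$ is binomial with mean at most $\mu x$, where $\mu=1-\delta$. If $c>\mu$, Doob's inequality for the submartingale $(c/\mu)^{xH(\lambda)/\lambda}$ yields
$$\mathbb P(\Lambda\ge x)\le e^{-x(c\ln(c/\mu)-c+\mu)}\le e^{-x(c-\mu)^2/2}=e^{-(\delta\sqrt x-\sqrt{2L})^2/2},$$
where the second inequality uses $c\le1$. So $X=(\delta\sqrt\Lambda-\sqrt{2L})^+$ has tail at most $e^{-y^2/2}$, and $\mathbb EX^2\le2$. Therefore $\delta^2\mathbb E\Lambda\le\mathbb E(\sqrt{2L}+X)^2\le4L+4$. ∎

## B Proof of the Optimal Ordinal Ratio

We construct an approximate solution of (1) and compare it with the true one. Put
$$\sigma(t)=\sqrt{(1-t)/t},\qquad\psi(x)=\mathbb E(x+Z)^+=x\Phi(x)+\varphi(x),\qquad I(p)=\varphi(\Phi^{-1}(p)).$$
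With $I(0)=I(1)=0$, the function $I$ is continuous on $[0,1]$. Let $\omega$ be its modulus of continuity.

Lemma 3 below supplies a continuous function $s$ on $[0,1]$, positive on $[0,1)$, such that
$$s'=-\frac1{2s}-\sigma\ \text{ on }(0,1),\qquad s(1)=0,\qquad s(0)=j_0.\tag{3}$$
In particular, $1/s$ and $\sigma$ are integrable.

**Proof of Theorem 2.**

*Step 1: normal approximation of $G$.* Let $B\sim\mathrm{Bin}(k,t)$ and $Y=(B-kt)/\sqrt{kt(1-t)}$. The $q_m$ decrease in $m$, and $\sum_{m\le j}q_m=\mathbb E\min(B,j)$. Hence, for $p\in[0,1]$,
$$tG(t,p)=\max_j\,[\mathbb E\min(B,j)-pj].$$
The maximum is the same over $j\in\{0,\dots,k\}$ and over all real $j$. Substituting $j=kt+y\sqrt{kt(1-t)}$ gives
$$G(t,p)=k(1-p)-\sqrt k\,\sigma(t)I_Y(p),\qquad I_Y(p)=\inf_y\,[\mathbb E(Y-y)^++py].\tag{4}$$

With $Z$ in place of $Y$, the infimum equals $I(p)$. So $|I_Y(p)-I(p)|\le w_k(t)$, the Wasserstein-1 distance between $Y$ and $Z$. Both variables have mean zero and variance one, so $w_k\le2$, and the central limit theorem gives $w_k(t)\to0$ for each $t\in(0,1)$.

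*Step 2: an approximate solution.* Fix $\varepsilon>0$. Write $u=s+\varepsilon$ and $U(t,x)=u(t)\,\psi(x/u(t))$. Then
$$U_x=\Phi(x/u),\qquad U_{xx}=\varphi(x/u)/u,\qquad U_t=s'\varphi(x/u).$$
By (3),
$$U_t+\tfrac12U_{xx}+\sigma I(U_x)=\varphi(x/u)\Big(\frac1{2u}-\frac1{2s}\Big).\tag{5}$$
For $0\le b\le k$, define
$$x_b=\frac{k(1-t)-b}{\sqrt k},\qquad\widetilde V_b(t)=k(1-t)-\sqrt k\,U(t,x_b).$$

For $b\ge1$, let
$$p=\widetilde V_b-\widetilde V_{b-1}=\sqrt k\,[U(t,x_b+k^{-1/2})-U(t,x_b)]\in(0,1).$$
Since $|U_{xx}|\le\varepsilon^{-1}$ and $|U_{xxx}|\le\varepsilon^{-2}$, Taylor's theorem at $(t,x_b)$ gives
$$|p-U_x|\le\frac1{\varepsilon\sqrt k},\qquad\Big|\sqrt k\,(p-U_x)-\tfrac12U_{xx}\Big|\le\frac1{\varepsilon^2\sqrt k}.$$
By (4),
$$-\widetilde V_b'-G(t,p)=\sqrt k\,\big[U_t+\sqrt k\,(p-U_x)+\sigma I_Y(p)\big].$$
Using (5), the absolute value of this is at most $\sqrt k\,\rho_k(t)$, where
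$$\rho_k=\frac1{2s}-\frac1{2u}+\frac1{\varepsilon^2\sqrt k}+\sigma\Big(w_k+\omega\big(\tfrac1{\varepsilon\sqrt k}\big)\Big).$$

*Step 3: comparison.* Let $e_b=V_b-\widetilde V_b$ and $E(t)=\sqrt k\,(\varepsilon+\int_t^1\rho_k)$. At $t=1$ we have $|e_b(1)|\le\sqrt k\,\varepsilon\psi(0)\le E(1)$. Since $\psi(x)-x=\psi(-x)$,
$$e_0(t)=\sqrt k\,u\,\psi\big(-\sqrt k(1-t)/u\big).$$
Where $s\le\varepsilon$, this is at most $2\varepsilon\psi(0)\sqrt k<\varepsilon\sqrt k$. Where $s>\varepsilon$, the quantity $1-t$ is bounded away from zero, so $e_0/\sqrt k\to0$ uniformly. Hence $|e_0|\le E$ for large $k$.

We claim that $|e_b|\le E$ for all $b$, by induction on $b$. Suppose $e_b>E$ at some time, and consider the interval from that time to the next time at which $e_b=E$. On this interval $e_b>e_{b-1}$, so $\Delta_b>p$. As $G$ is nonincreasing in its second argument,
$$-e_b'=G(t,\Delta_b)+\widetilde V_b'\le G(t,p)+\widetilde V_b'\le\sqrt k\,\rho_k=-E'.$$
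Integrating over the interval contradicts $e_b>E$ at its left end. The case $e_b<-E$ is symmetric.

Taking $b=k$ and $t\to0$, Fact 2 gives
$$\Big|\sqrt k\,(1-R_k)-\frac{j_0+\varepsilon}{\sqrt{2\pi}}\Big|\le\varepsilon+\int_0^1\rho_k .$$
Let $k\to\infty$ and then $\varepsilon\to0$. By dominated convergence, the right side tends to zero. ∎

**Lemma 3.** *There is a continuous function $s$ on $[0,1]$, positive on $[0,1)$, that satisfies (3).*

*Proof.* Recall that $J_0'=-J_1$ and $(\xi J_1)'=\xi J_0$. The second identity shows that $J_1>0$ on $(0,j_0]$. For $\xi\in[0,j_0]$, define $\theta\in[0,\pi/2]$, $t$ and $s$ by
$$\tan\theta=\frac{J_1(\xi)}{J_0(\xi)},\qquad t=\cos^2\theta,\qquad s=\xi-\sin\theta\cos\theta .$$
The two Bessel identities give
$$\frac{d\theta}{d\xi}=1-\frac{\sin\theta\cos\theta}\xi=\frac s\xi .$$
The middle expression is below $1$ on $(0,j_0)$, so $\theta<\xi$ and hence $s>0$ for $\xi>0$. Thus $\theta$ increases strictly from $0$ to $\pi/2$. So $s$ is a continuous function of $t$, equal to $0$ at $t=1$ and to $j_0$ at $t=0$. Finally,
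$$\frac{ds}{d\theta}=\frac\xi s-\cos2\theta=\frac{\sin\theta\cos\theta}s+2\sin^2\theta .$$
Dividing by $dt/d\theta=-2\sin\theta\cos\theta$ gives $ds/dt=-1/(2s)-\tan\theta$, and $\tan\theta=\sigma(t)$. ∎

## C Competitive Ratio for Fixed $k$

In this section we normalize $v_1=1$.

### C.1 The case $k=2$

**Proof of Theorem 3(a).** Write $(t_1,t_2,t_3,t_4)=(0.225,\,0.35,\,\frac12,\,\frac23)$, $\beta=0.23$, $y=v_2$ and $z=v_3$. Let $p_i$ be the probability that Algorithm 2 accepts item $i$.

We compare with two ordinal rules. *Always* treats the value test as passed, and *Never* treats it as failed. All three rules make the same first selection. At all times the budget of Algorithm 2 is at least that of Always and at most that of Never.

By Fact 1, the budget is still $2$ at time $t$ with probability $F(t)=t_1/t$ on $[t_1,t_3]$, and $F(t)=t_1t_3/t^2$ on $[t_3,1]$.

Let $S(t)$ be the probability that Always would accept relative rank 1 at time $t$. It vanishes before $t_1$ and equals $F$ on $[t_1,t_2)$. From $t_2$ on it is the probability of a positive budget. So $S(t_2)=1$, with $S'=-(S-F)/t$ until $t_4$ and $S'=-2(S-F)/t$ afterwards. With $K=t_2+t_1+t_1\ln(t_3/t_2)=0.65525\ldots$, the solution and its rounded moments are as follows.

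| Interval | $S(t)$ | $\int S$ | $\int tS$ | $\int t^2S$ |
|---|---|---|---|---|
| $[t_1,t_2)$ | $t_1/t$ | .099412 | .028125 | .008086 |
| $[t_2,t_3)$ | $(t_2+t_1\ln(t/t_2))/t$ | .139148 | .058876 | .025172 |
| $[t_3,t_4)$ | $K/t-t_1t_3/t^2$ | .132254 | .076844 | .044955 |
| $[t_4,1]$ | $(Kt_4-t_1t_3+2t_1t_3\ln(t/t_4))/t^2$ | .183438 | .150002 | .124341 |

Always would accept relative rank 2 with probability $D=F\mathbf 1_{[t_3,t_4)}+S\mathbf 1_{[t_4,1]}$. It would do so as its first selection, where no test applies, with probability $D_0=F\mathbf 1_{[t_3,1]}$. Integrating over $[0,1]$ gives
$$P_1:=\int S>.5542,\qquad P_2:=\int\big[(1-t)S+tD\big]>.4227,$$
$$P_2':=\int\big[(1-t)S+tD_0\big]>.3183,\qquad P_3:=\int\big[(1-t)^2S+t(1-t)(D+D_0)\big]>.1901 .$$
By Fact 1 and the comparison of budgets, $p_1\ge P_1$ and $p_2\ge P_2'$ on every instance.

**Case 1: $y<\beta$.** The ratio is at least
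$$\frac{P_1+P_2'y}{1+y}\ge\frac{P_1+P_2'\beta}{1+\beta}>0.51 .$$

**Case 2: $y\ge\beta$ and $z\ge\beta y$.** Item 2 always passes the test, so $p_2\ge P_2$. Item 3 passes it when the best item seen is item 2, so $p_3\ge P_3$. The ratio is at least
$$\frac{P_1+(P_2+\beta P_3)y}{1+y}\ge\frac{P_1+P_2+\beta P_3}2>0.51 .$$

**Case 3: $y\ge\beta$ and $z<\beta y$.** For $i=1,2$, let $X_i$ indicate that Algorithm 2 would accept item $i$ if it held Never's current budget. On $[t_4,1]$, Never has positive budget with probability $S_0=K/t-t_1t_3/t^2$. Item 2 passes the test, so
$$\mathbb EX_i=P_i+\Gamma,\qquad\Gamma=\int_{t_4}^1(S_0-S)>.0259 .$$

Let $\mathcal B$ be the event that Algorithm 2 spends its last unit on an item of relative rank 2 other than item 2. Outside $\mathcal B$, each item $i\in\{1,2\}$ is accepted exactly when $X_i=1$. Here we use that item 2 can have relative rank 2 only after item 1 has arrived.

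On $\mathcal B$, the accepted item passed the test. Since $z<\beta y$, items 1 and 2 are both still to come. Never has one unit left at that moment and spends it no later than the first of these two arrivals. So $X_1+X_2\le1$ on $\mathcal B$.

Arrivals of relative rank 2 with items 1 and 2 still to come have intensity $(1-t)^2/t$. Never has budget exactly one with probability
$$S_0-F=\frac Kt-\frac{0.225}{t^2}\le\frac{K^2}{0.9}<0.48 .$$
By Fact 1,
$$\mathbb P(\mathcal B)\le0.48\int_{2/3}^1\frac{(1-t)^2}t\,dt=0.48\Big(\ln\frac32-\frac7{18}\Big)<.008 .$$
Therefore $p_1+p_2\ge P_1+P_2+2\Gamma-\mathbb P(\mathcal B)>1.02$, and
$$p_1+p_2y=(1-y)p_1+y(p_1+p_2)\ge0.51(1+y).\qquad∎$$

### C.2 General $k$

**Proof of Theorem 3(b).** Let $\mathcal O$ be the optimal ordinal rule of Fact 2. We show that it can be nearly tight only when
$$d:=1-v_k+v_{k+1}$$
is small, and that a second rule does better in that case.

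*Structure of $\mathcal O$.* For $t\le\frac12$ we have $\Delta_k(t)\ge4^{-k}$. To see this, run the optimal rule with budget $k-1$, and spend the extra unit on the first item of relative rank at most $k$ that it rejects after time $\frac12$. Such an item exists whenever all top-$k$ items arrive after time $\frac12$, which has probability $2^{-k}$. Given the observed history, it is a top-$k$ item with probability at least $q_k(\frac12)=2^{-k}$.

Since $q_1(t)\le kt$, the rule $\mathcal O$ accepts nothing before $\tau_0=4^{-k}/k$. Since $\Delta_b(1)=0$ and $q_k(1)=1$, there is a time $\tau_1\in(\tau_0,1)$ after which it accepts every item of relative rank at most $k$ while its budget lasts.

Let $a_m(t)$ be the probability that $\mathcal O$ would accept relative rank $m$ at time $t$. It is nonincreasing in $m$. The continuous function $\Delta_k-(q_1+q_k)/2$ changes sign on $(0,1)$, so $q_k<\Delta_k<q_1$ on some interval. On that interval $a_1>a_k$, because the budget is still $k$ with positive probability.

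By Fact 1, $\mathcal O$ accepts item $i$ with probability
$$p_i=\int_0^1\mathbb E\,a_{1+\mathrm{Bin}(i-1,t)}(t)\,dt .$$
Hence $p_1\ge p_2\ge\cdots$, $p_1>p_k$ and $p_{k+1}>0$. Also $\sum_{i\le k}p_i=kR_k$. It follows that
$$\sum_ip_iv_i-R_k\mathrm{OPT}\ \ge\ \frac1k\sum_{i<j\le k}(p_i-p_j)(v_i-v_j)+p_{k+1}v_{k+1}\ \ge\ \kappa d\,\mathrm{OPT},$$
where $\kappa=\frac1k\min\{(p_1-p_k)/k,\ p_{k+1}\}>0$. So $\mathcal O$ has ratio at least $R_k+\kappa d$.

*A second rule.* Call an arriving item *large* if its value exceeds half the largest value seen. The rule $\mathcal O'$ simulates $\mathcal O$ and accepts the large items that $\mathcal O$ accepts. Once the simulated budget is exhausted, it accepts all large items while its own budget lasts.

Suppose $d<\frac12$, so that $v_k>\frac12>v_{k+1}$. Every top-$k$ item is large, so $\mathcal O'$ accepts every top-$k$ item that $\mathcal O$ does. Consider the following event, whose probability $g>0$ depends only on $k$:

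- item 1 arrives before $\tau_0$;
- items $2k,2k-1,\dots,2$ arrive after $\tau_1$, in this order.

On this event, each of the items $2k,\dots,k+1$ has relative rank 2. So $\mathcal O$ exhausts its budget and gets no top-$k$ item. The rule $\mathcal O'$ accepts nothing outside the top $k$, and gets items $2,\dots,k$.

Thus $\mathcal O'$ collects at least $kR_k+g$ top-$k$ items in expectation, and in particular $R_k+g/k\le1$. Its ratio is at least
$$(1-d)(R_k+g/k)\ge R_k+g/k-d .$$

*Mixing.* Put $d_0=g/(2k)$ and $\zeta=\kappa d_0/2$. Run $\mathcal O'$ with probability $\zeta$, and $\mathcal O$ otherwise. If $d\le d_0$, the ratio is at least $R_k+\zeta d_0$. If $d>d_0$, it is at least $R_k+\kappa d_0-\zeta=R_k+\zeta$. Both gains are independent of $n$ and of the values. ∎

## D Proof of the Upper Bound

**Proof of Theorem 4.** Let $m=\lfloor2\sqrt k\rfloor$. Consider two instances of length $n$, each with $m$ items of value $\frac12$. The first has $k$ ones, the second has $k-m$ ones, and all other values are zero. In the first instance, $\mathrm{OPT}-\mathrm{ALG}$ is at least half the number of accepted halves. In the second, it is at least half the number of rejected halves.

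Condition on a given half arriving at position $\lceil tn\rceil$. The positions of the other halves have the same law in both instances. Given these positions and the number of earlier ones, so does the observed prefix. As $n\to\infty$, the conditional law of that number tends to $\mathrm{Bin}(k,t)$ in the first instance and to $\mathrm{Bin}(k-m,t)$ in the second.

The probability of accepting this half in the first instance, plus that of rejecting it in the second, is therefore at least
$$1-d_{\mathrm{TV}}\big(\mathrm{Bin}(k,t),\mathrm{Bin}(k-m,t)\big)$$
in the limit $n\to\infty$. By the local limit theorem, this tends to $\mathbb P(Z^2>t/(1-t))$ as $k\to\infty$.

For a $c$-competitive algorithm, the two expected regrets sum to at most $2(1-c)k$. Summing over the $m$ halves and integrating over $t$ gives
$$\liminf_{k\to\infty}\sqrt k\,(1-C_k)\ge\frac12\,\mathbb E\frac{Z^2}{1+Z^2}=\frac12\Big(1-\frac{\Phi(-1)}{\varphi(1)}\Big)>0.172.\qquad∎$$

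## E Related Work

**$k$-secretary.** Virtual+ refines the algorithm Virtual of Babaioff et al. (2007). Buchbinder et al. (2014) described optimal ordinal algorithms by finite linear programs, and Chan et al. (2015) passed to the continuous limit. More recently, Qiao and Zhang (2025) obtained loss $O(1/\sqrt k)$ with logarithmic memory, and Abdi et al. (2026) proved that the optimal ordinal ratio increases strictly with $k$.

**Values and comparisons.** Gravin et al. (2022) study when numerical values help with objectives that depend only on the ranking. The objective here is the sum of the values. For this objective, the only earlier separation that we know of in the $k$-secretary problem is the one for $k=2$ by Chan et al. (2015).
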